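# A Short Accuracy Proof for Metric-Aware Private Near Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the accuracy theorem of Aumüller and Jensen (TPDP'26) for LocalTop-1, a data structure for locally private near neighbor search. We prove it in a few lines by completing a square and using the inequality $1/t\ge 2-t$. No limit theorem, concentration bound, or conditional distribution is analyzed. The proof covers all events, and it replaces the $O(1/\sqrt m)$ error term for $m$ random vectors by an explicit $O(1/m)$ term.

**Keywords:** approximate near neighbor search, extended differential privacy, exponential mechanism, importance resampling

## 1 Introduction

Similarity search often runs on vectors that their owners do not want to reveal. In the LocalTop-1 data structure of Aumüller and Jensen [3], a server publishes $m$ Gaussian vectors, and each user reports the index of one of them, chosen by the exponential mechanism. A query retrieves the users whose chosen vector has a large inner product with it. Accuracy and error both depend on the probability of this event. The main theorem of [3], Theorem 6.4, determines that probability up to $O(1/\sqrt m)$.

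The difficulty is that the mechanism divides by a random sum of $m$ weights. The proof in [3] conditions on the threshold event, appeals to the Berry–Esseen theorem to replace the sum by its mean, decomposes a bivariate normal, and evaluates the moment generating function of a truncated normal. We observe that the fluctuations of the sum need not be controlled at all. The function $1/t$ lies above its tangent at $1$, so linearity of expectation gives a lower bound on the probability of every event. The lower bound for the complement is then the upper bound.

In this paper, we (i) recall the data structure (Section 3), (ii) prove a strengthened form of the accuracy theorem (Section 4.2), and (iii) read off the leading error term and an explicit search threshold (Section 4.3). Section 6 discusses earlier work.

The mechanism is a case of sampling importance resampling, for which the rate $1/m$ is known [1]. Our contribution is the proof. It shares its first step with the convexity arguments of [7, 13], but needs neither their conditioning nor their subsequent estimates.

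## 2 Preliminaries

### 2.1 Problem Statement

User $i\in[n]=\{1,\dots,n\}$ holds a vector $\mathbf x_i$ on the unit sphere $\mathbb S^{d-1}$. Fix $0\le\beta<\alpha\le1$. For a query $\mathbf q\in\mathbb S^{d-1}$, user $i$ is *close* if $\langle\mathbf q,\mathbf x_i\rangle\ge\alpha$ and *far* if $\langle\mathbf q,\mathbf x_i\rangle<\beta$. A search is *$P_0$-accurate* if it returns each close user with probability at least $P_0$. Its *error* is the number of far users returned.

Logarithms are natural, and $\Phi$ and $\varphi$ are the standard normal CDF and density.

### 2.2 Differential Privacy

**Definition 2.1** (Extended differential privacy [5]). *A randomized map $\mathcal M$ is $(\xi,\delta)$-XDP if all inputs $\mathbf x,\mathbf y$ and events $Y$ satisfy*

$$\Pr[\mathcal M(\mathbf x)\in Y]\le e^{\xi(\mathbf x,\mathbf y)}\Pr[\mathcal M(\mathbf y)\in Y]+\delta .$$

## 3 LocalTop-1 Data Structure

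The construction and definitions in this section are from [3]. For $\varepsilon>0$, $\delta\in(0,1]$ and an integer $m\ge1$, let

$$\gamma=\frac{\varepsilon}{2\sqrt{2\log(2m/\delta)}} .$$

**Definition 3.1** (Selection mechanism). *Let $\mathcal A=(\mathbf a_1,\dots,\mathbf a_m)$ consist of independent $\mathcal N(0,1)^d$ vectors. On input $\mathbf x\in\mathbb S^{d-1}$, the mechanism $\mathcal M_{\mathrm{IP}}$ outputs an index $I$ with*

$$\Pr[I=i\mid\mathcal A]=\frac{e^{\gamma\langle\mathbf x,\mathbf a_i\rangle}}{\sum_{j=1}^m e^{\gamma\langle\mathbf x,\mathbf a_j\rangle}} .$$

This is the exponential mechanism [8] with utility $\langle\mathbf x,\mathbf a\rangle/\sqrt{2\log(2m/\delta)}$.

LocalTop-1 publishes $\tau$ independent copies of $\mathcal A$. Each user runs $\mathcal M_{\mathrm{IP}}$ independently on every copy and sends the $\tau$ indices. A query $\mathbf q$ with threshold $\eta$ returns the users whose $\tau$ chosen vectors all have inner product at least $\eta$ with $\mathbf q$.

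**Definition 3.2** (Sensitivity). *The mechanism is $(\eta,p_\alpha,p_\beta)$-sensitive if, for every input $\mathbf x$ and query $\mathbf q$ in $\mathbb S^{d-1}$:*

- *$\langle\mathbf q,\mathbf x\rangle\ge\alpha$ implies $\Pr[\langle\mathbf q,\mathbf a_I\rangle\ge\eta]\ge p_\alpha$;*
- *$\langle\mathbf q,\mathbf x\rangle<\beta$ implies $\Pr[\langle\mathbf q,\mathbf a_I\rangle\ge\eta]\le p_\beta$.*

Probabilities are over both $\mathcal A$ and $I$. Definition 5.1 of [3] prints $\langle\mathbf x,\mathbf a_I\rangle$ in these events, but the proofs there use the inner product with the query, as we do.

## 4 Analysis of the Exponential Mechanism

### 4.1 Mechanism privacy

The following guarantee explains the choice of $\gamma$. It plays no role in the accuracy proof, and its argument is recalled in Appendix A.

**Lemma 4.1** ([3], Lemma 6.3). *A user's $\tau$ indices, released together with the public vectors, satisfy $(\tau\varepsilon\|\mathbf x-\mathbf y\|,\tau\delta)$-XDP.*

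### 4.2 Mechanism accuracy

Fix the input $\mathbf x$, and let $G_s$ be the law of $\mathbf a+s\mathbf x$ for $\mathbf a\sim\mathcal N(0,1)^d$. We show that the chosen vector is distributed almost as $G_\gamma$.

**Theorem 4.2.** *Let $\Delta=e^{\gamma^2}/m$. Every Borel set $H\subseteq\mathbb R^d$ satisfies*

$$\bigl|\Pr[\mathbf a_I\in H]-G_\gamma(H)\bigr|\le\Delta .$$

*In particular, for every $\eta\in\mathbb R$, the mechanism $\mathcal M_{\mathrm{IP}}$ is $(\eta,p_\alpha,p_\beta)$-sensitive with*

$$p_\alpha=P(\alpha)-\Delta,\qquad p_\beta=P(\beta)+\Delta,\qquad\text{where }P(\varrho)=1-\Phi(\eta-\gamma\varrho).$$

*Proof.* Put

$$W_i=e^{\gamma\langle\mathbf x,\mathbf a_i\rangle-\gamma^2/2},\qquad \overline W=\frac1m\sum_{i=1}^mW_i,\qquad V=W_1\,\mathbf 1[\mathbf a_1\in H].$$

Completing the square gives $e^{s\langle\mathbf x,\mathbf a\rangle-s^2/2}\,e^{-\|\mathbf a\|^2/2}=e^{-\|\mathbf a-s\mathbf x\|^2/2}$. Taking $s=\gamma$ and $s=2\gamma$, we get

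$$\mathbb E[W_i]=1,\qquad \mathbb E[V]=G_\gamma(H),\qquad \mathbb E[VW_1]=e^{\gamma^2}G_{2\gamma}(H).$$

For $i\ge2$, independence gives $\mathbb E[VW_i]=G_\gamma(H)$.

The mechanism picks index $i$ with probability $W_i/(m\overline W)$, and by symmetry the $m$ indices contribute equally to $\Pr[\mathbf a_I\in H]$. Since $1/t\ge2-t$ for all $t>0$,

$$\Pr[\mathbf a_I\in H]=\mathbb E\bigl[V/\overline W\bigr]\ \ge\ \mathbb E\bigl[V(2-\overline W)\bigr]=\Bigl(1+\frac1m\Bigr)G_\gamma(H)-\frac{e^{\gamma^2}}m\,G_{2\gamma}(H).\tag{1}$$

The right-hand side is at least $G_\gamma(H)-\Delta$. The same bound for the complement of $H$ says that $\Pr[\mathbf a_I\in H]\le G_\gamma(H)+\Delta$.

For sensitivity, take $H=\{\mathbf a:\langle\mathbf q,\mathbf a\rangle\ge\eta\}$ and $\varrho=\langle\mathbf q,\mathbf x\rangle$. Under $G_\gamma$, the inner product with $\mathbf q$ has law $\mathcal N(\gamma\varrho,1)$. Hence $G_\gamma(H)=P(\varrho)$, which increases with $\varrho$. □

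Theorem 6.4 of [3] is the sensitivity statement with $O(1/\sqrt m)$ in place of $\Delta$. It follows because $\gamma^2\le\varepsilon^2/(8\log2)$, so that

$$\Delta\le e^{\varepsilon^2/5}/m$$

for all $m,\delta,d,\eta,\alpha,\beta$. The privacy parameter may even grow with $m$. If $\varepsilon\le2\log m$, then $\gamma^2\le\frac12\log m$, and $\Delta\le1/\sqrt m$ with no hidden constant.

Some dependence on $\varepsilon$ is unavoidable, here and in [3]. Fix $m$ and $\delta$, and take $\langle\mathbf q,\mathbf x\rangle=\alpha$ and $\eta=\gamma\alpha/2$. As $\varepsilon\to\infty$ we have $P(\alpha)\to1$, while a union bound gives $\Pr[\langle\mathbf q,\mathbf a_I\rangle\ge\eta]\le m(1-\Phi(\eta))\to0$.

### 4.3 Leading error term and search threshold

Inequality (1) loses so little that it also identifies the true error.

**Lemma 4.3.** *If $\langle\mathbf q,\mathbf x\rangle=\varrho$, then*

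$$\left|\Pr[\langle\mathbf q,\mathbf a_I\rangle\ge\eta]-P(\varrho)+\frac{P(2\varrho)-P(\varrho)}m\right|\le\frac{e^{\gamma^2}-1}m .$$

*Proof.* Let $L(H)=G_\gamma(H)-\bigl(G_{2\gamma}(H)-G_\gamma(H)\bigr)/m$. By (1) and $G_{2\gamma}(H)\le1$,

$$\Pr[\mathbf a_I\in H]\ge L(H)-(e^{\gamma^2}-1)/m .$$

Since $L(H)+L(H^c)=1$, taking complements gives the matching upper bound. For the halfspace used above, $G_\gamma(H)=P(\varrho)$ and $G_{2\gamma}(H)=P(2\varrho)$. □

Now fix $\varepsilon,\delta,\eta$ and $\varrho\ne0$, and let $m\to\infty$. Then $\gamma\to0$, and Lemma 4.3 with Taylor's formula yields

$$\Pr[\langle\mathbf q,\mathbf a_I\rangle\ge\eta]=P(\varrho)-\frac{\gamma\varrho\,\varphi(\eta)+O(\gamma^2)}m .$$

The error therefore has order exactly $1/(m\sqrt{\log m})$.

Because $\Delta$ is explicit, it gives a threshold with a guarantee at finite $m$.

**Lemma 4.4.** *Let $P_0>0$ satisfy $P_0^{1/\tau}+\Delta<1$. Set $z=\Phi^{-1}(P_0^{1/\tau}+\Delta)$ and $\eta=\gamma\alpha-z$. Then LocalTop-1 is $P_0$-accurate, and its expected error is at most*

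$$n\,\bigl(\Phi(z-\gamma(\alpha-\beta))+\Delta\bigr)^\tau .$$

*Proof.* For this $\eta$, Theorem 4.2 gives $p_\alpha=P_0^{1/\tau}$ and $p_\beta=\Phi(z-\gamma(\alpha-\beta))+\Delta$. A user's $\tau$ tests are independent. A close user is thus returned with probability at least $p_\alpha^\tau$, and a far user with probability at most $p_\beta^\tau$. Summing over the far users bounds the error. □

For example, $m=10^5$, $\delta=10^{-5}$ and $\varepsilon=10$ give $\Delta<1.7\cdot10^{-5}$, whereas $1/\sqrt m\approx3.2\cdot10^{-3}$.

## 5 Conclusion

We have derived the accuracy theorem for LocalTop-1 from one tangent-line inequality, applied to an event and to its complement. The proof also shows that $\mathbf a_I/\gamma$ is within total variation distance $\Delta$ of $\mathbf x+\mathcal N(0,\gamma^{-2})^d$. Thus, for $\tau=1$, each user's retrieval probability is within $\Delta$ of that for a Gaussian mechanism with noise scale $1/\gamma$.

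## 6 Related Work

LocalTop-1, the sensitivity framework and the formula for $P(\varrho)$ are due to Aumüller and Jensen [3], building on the central-model data structure of Aumüller et al. [2]. Choosing among independent samples in proportion to a density ratio is Rubin's sampling importance resampling [9]. It appears in compression as minimal random coding [6], which Shah et al. [11] apply to local privacy.

The closest arguments are those of Huggins and Roy [7, Theorem 4.2] and Verdun et al. [13, Lemma 1]. They condition on the chosen sample and apply Jensen's inequality to the remaining weights. In our setting, this bounds the density of $\mathbf a_I$ relative to $G_\gamma$ from below by $m/(w+m-1)$ at a point of weight $w$. The first equality in (1) and the idea of using the convexity of $1/t$ belong to this line of work.

That bound is nonlinear in $w$ and still has to be integrated. Both papers obtain the rate $1/m$ for expectations under boundedness assumptions that lognormal weights violate. Without boundedness, [13], working on finite alphabets, passes to KL divergence and applies Jensen's inequality again, after which Pinsker's inequality gives $1/\sqrt m$. Inequality (1) can also be deduced from their density bound. Taking the tangent at the fixed point $1$ from the start makes all of these steps unnecessary.

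Agapiou et al. [1, Theorem 2.1] bound the bias of self-normalized importance sampling by $12\,\mathbb E[W_1^2]/m$ for test functions bounded by one. This implies Theorem 4.2 up to a constant factor. The textbook proof of such a bound [10, Theorem 5.4] has two stages. Variance estimates first give a mean-square error bound, which suffices for $1/\sqrt m$. That bound then enters a Cauchy–Schwarz estimate to reach $1/m$. Inequality (1) replaces both stages.

Finally, $1/t\approx2-t$ is the classical linearization behind the asymptotic bias of a ratio estimator, and the leading term in Lemma 4.3 agrees with that bias to first order in $\gamma$. Rigorous general expansions, which estimate a remainder, are given by Deligiannidis et al. [4] and Shin et al. [12, Appendix F.3]. We use the linearization as an inequality, and taking complements removes the need for a remainder estimate.

## A Omitted proof

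*Proof of Lemma 4.1 (following [3]).* Fix $\mathbf x,\mathbf y$, and put $r=\|\mathbf x-\mathbf y\|$ and $\ell=\sqrt{2\log(2m/\delta)}$. Let $\mathcal E$ be the event that all $m\tau$ public vectors $\mathbf a$ satisfy $|\langle\mathbf x-\mathbf y,\mathbf a\rangle|\le\ell r$. Each inner product has law $\mathcal N(0,r^2)$, so the Gaussian tail bound and a union bound give $\Pr[\mathcal E^c]\le2m\tau e^{-\ell^2/2}=\tau\delta$.

On $\mathcal E$, replacing $\mathbf x$ by $\mathbf y$ changes the numerator and the denominator in Definition 3.1 by a factor of at most $e^{\gamma\ell r}=e^{\varepsilon r/2}$ each. The probability of any $\tau$-tuple of indices therefore changes by a factor of at most $e^{\tau\varepsilon r}$. Integrating over the public vectors in $\mathcal E$ and adding $\Pr[\mathcal E^c]$ proves the claim. □
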